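# Radial Unboundedness in State-Dependent Matrix Inequalities: From Model-based Freedom to Data-driven Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard convex design for polynomial systems uses the Lyapunov function $V(x)=x^\top P^{-1}(x_1)x$. Here $x_1$ collects the unactuated states, and $P$ is a uniformly positive definite polynomial matrix that solves a strict matrix inequality. We ask which solutions make $V$ radially unbounded. For a known model, these solutions can form a nonconvex set. With noisy data, the inequality typically has to hold on a set of systems with nonempty interior. We prove that, in this case, $V$ is radially unbounded if and only if the diagonal block of $P$ associated with $x_1$ is constant. The result holds in all dimensions and degrees, and turns radial unboundedness into a linear constraint. The requirement cannot simply be dropped: we give a planar example that satisfies recently proposed sum-of-squares conditions for global stabilization, with or without noise, and has finite escape time. When the remaining states are fully actuated with a known control direction, we also characterize the solvability of the design with radially unbounded $V$ and an everywhere strict inequality. It amounts to a constant-matrix design followed by one backstepping step.

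**Index Terms.** Data-driven control, Lyapunov functions, polynomial systems, robust control, sum of squares.

## I. Introduction

A global stability proof by Lyapunov's method needs both a decrease condition and an argument that keeps trajectories bounded. The latter is usually supplied by radial unboundedness [1]. For polynomial systems, sum-of-squares (SOS) programming handles the decrease condition in both model-based and data-driven design. This paper concerns radial unboundedness, which turns out to behave very differently in the two settings.

For known models, Prajna, Papachristodoulou and Wu [2] made the joint search for a controller and a Lyapunov function convex. Their candidate is $Z^\top(x)P^{-1}(x_1)Z(x)$, where $Z$ is a vector of monomials and $P$ is a polynomial matrix in the unactuated states. The same construction is used for polynomial fuzzy systems [3]. In [2], global stability is concluded for constant $P$.

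For unknown models, Guo, De Persis and Tesi [4] imposed the inequality with constant $P$ on all systems compatible with noisy data, in the spirit of data informativity [5]. Huang, Camlibel, Carloni and van Waarde identified limitations of a constant $P$ in [6], and allowed a state-dependent $P$ in [7]. They remark in [7] that radial unboundedness is then difficult to enforce by SOS programming, and they replace it with a uniform decrease condition. Yet in all four of their examples, the diagonal block of $P$ associated with $x_1$ is constant, and the Lyapunov function is radially unbounded after all.

This raises a question that, to our knowledge, has not been asked. *Can a design from noisy data ever have a radially unbounded Lyapunov function and a nonconstant unactuated block?* The negative results we know of concern either constant $P$ [6] or particular vector fields without polynomial or rational Lyapunov functions [8], [9]. We describe the radially unbounded solutions of the state-dependent inequality for arbitrary systems.

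Our contributions are as follows. They are stated for $Z(x)=x$, which we show to be the only possible vector of monomials when the basis functions of the model include the states.

1. If the set of compatible systems has nonempty interior, a solution has a radially unbounded Lyapunov function exactly when its unactuated block is constant (Theorem 1). A linear constraint therefore selects precisely these solutions. For a known model, no convex constraint does so in general (Example 1).
2. If, in addition, the actuated states are fully actuated with a known control direction, we characterize when such a solution exists with the inequality strict everywhere (Theorem 2).
3. The global stability conclusions of [7, Lem. 1, Thms. 1 and 2] fail without a further hypothesis (Example 2). The linear constraint repairs both theorems.
4. For a three-state system, radially unbounded solutions exist when its zero coefficients are known. They do not exist for any compatible set with nonempty interior, although accurate data are informative for stabilization (Example 3).

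Section II examines the inequality for known models. Section III contains the data-driven results, Section IV presents two examples, and Section V concludes.

*Notation:* The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\operatorname{He}(X)=X+X^\top$. Gradients are column vectors. For a scalar or matrix function $Q$ of $z$, we write $\partial_vQ=\sum_i v_i\,\partial Q/\partial z_i$. A polynomial matrix is SOS if it equals $X^\top X$ for a polynomial matrix $X$.

## II. The model-based matrix inequality

We study systems of the form

$$
\dot x_1=A_1F(x),\qquad \dot x_2=A_2F(x)+B_2G(x)u, \tag{1}
$$

where $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$ with $n_1,n_2\ge1$. The vector $F$ and the matrix $G$ are given polynomials, and $F(0)=0$. A system is identified with the triple $(A_1,A_2,B_2)$.

### A. Previous work

Let $Z$ be a vector of $p$ polynomials whose only real zero is the origin, and let $F=HZ$ with $H$ polynomial. Following [2], [7], take a symmetric polynomial matrix $P(x_1)$ and a polynomial matrix $L(x)$, and set

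$$
V=Z^\top P^{-1}Z,\qquad K=LP^{-1}Z,
$$

$$
M=\partial_{A_1F}P-\operatorname{He}\left(\frac{\partial Z}{\partial x}\begin{bmatrix}A_1HP\\ A_2HP+B_2GL\end{bmatrix}\right). \tag{2}
$$

Under the feedback $u=K(x)$, we have $\dot V=-Z^\top P^{-1}MP^{-1}Z$.

**Definition 1.** The pair $(P,L)$ is *feasible* for a nonempty set $\Sigma$ of systems if $P\ge\epsilon I$ everywhere for some $\epsilon>0$, and $M(x)>0$ for all $x\ne0$ and all systems in $\Sigma$. It is *strictly feasible* if also $M(0)>0$ for all systems in $\Sigma$.

A feasible pair gives local asymptotic stability. If $V$ is radially unbounded, stability is global [1, Thms. 4.1 and 4.2].

The SOS conditions of [7, Thms. 1 and 2] imply $P\ge\epsilon_1I$ and $M\ge\epsilon_2\epsilon_3^{-1}P^2$. Here $\epsilon_1>0$, and $\epsilon_2,\epsilon_3$ are polynomials with $\epsilon_3>0$ everywhere and $\epsilon_2>0$ off the origin. Hence every solution of those programs is feasible. In place of radial unboundedness, [7] requires

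$$
\epsilon_2\epsilon_3^{-1}\|Z\|^2\ge c>0\quad\text{outside a ball}, \tag{3}
$$

so that $\dot V\le-c$ there. The proof of [7, Lem. 1] integrates this bound over arbitrarily long times, which presupposes that solutions exist for all $t\ge0$. Example 2 shows that they need not.

### B. The structure of feasible pairs

We first settle the choice of $Z$. For constant $P$, the obstruction to $p>n$ was observed in [6, Sec. 3]. It persists when $P$ depends on the state.

**Lemma 1.** *Suppose that every entry of $x$ is an entry of $F$, and that $Z$ is a vector of monomials. If a feasible pair exists, then $Z$ is a permutation of $x$.*

*Proof.* Differentiating $F=HZ$ at the origin shows that $\frac{\partial Z}{\partial x}(0)$ has rank $n$. Thus every entry of $x$ occurs in $Z$.

The closed-loop vector field is smooth and locally asymptotically stable. By Brockett's theorem [10], its image contains a neighborhood of the origin. It therefore takes a value $(0,w)$ with $w\ne0$, at a point $x\ne0$ where $A_1F(x)=0$. If $p>n$, choose $y\ne0$ with $y^\top\frac{\partial Z}{\partial x}(x)=0$. Then (2) gives $y^\top M(x)y=0$, a contradiction. ∎

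From now on, $Z(x)=x$. Partition $P$ according to $(x_1,x_2)$ and define

$$
P=\begin{bmatrix}Q&Y^\top\\ Y&P_{22}\end{bmatrix},\qquad V_1(x_1)=x_1^\top Q^{-1}x_1,\qquad \kappa(x_1)=YQ^{-1}x_1.
$$

We call $Q$ the *unactuated block*. With $S=P_{22}-YQ^{-1}Y^\top>0$, completing the square gives

$$
V(x)=V_1(x_1)+(x_2-\kappa)^\top S^{-1}(x_2-\kappa). \tag{4}
$$

Since $\kappa$ and $S$ are continuous functions of $x_1$, the function $V$ is radially unbounded if and only if $V_1$ is. The upper left block of $M$ is

$$
M_{11}=\partial_{A_1F}Q-\operatorname{He}\left(A_1H\begin{bmatrix}Q\\Y\end{bmatrix}\right). \tag{5}
$$

When $x_2$ is fully actuated, only this block matters. The next lemma is a matrix form of high-gain backstepping; compare [11], [12].

**Lemma 2.** *Let $G=I$, let $\Sigma$ be compact and semialgebraic, and suppose that some matrix $D$ satisfies $\operatorname{He}(B_2D)>0$ on $\Sigma$. Let $Q(x_1)\ge\epsilon I$, with $\epsilon>0$, and $Y(x_1)$ be polynomial matrices such that $M_{11}(x)>0$ for all $x$ and all systems in $\Sigma$. Then $Q$ and $Y$ extend to a strictly feasible pair.*

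*Proof.* Take $P_{22}=I+2\epsilon^{-1}YY^\top$, so that $P\ge\operatorname{diag}(\frac\epsilon2I,I)$. Let $M^0$ be the matrix (2) for $L=0$. For a scalar polynomial $\rho$ and $L=-\rho\,[\,0\ \ D\,]$, we obtain

$$
M=M^0+\rho\operatorname{diag}(0,\operatorname{He}(B_2D)).
$$

By compactness, $\operatorname{He}(B_2D)\ge\gamma I$ on $\Sigma$ for some $\gamma>0$. By a Schur complement argument, $M>0$ whenever

$$
\gamma\rho(x)>\max_\Sigma\big\|M^0_{21}M_{11}^{-1}M^0_{12}-M^0_{22}\big\|.
$$

The right-hand side is a continuous semialgebraic function on $\mathbb R^n$. Every such function is bounded by a polynomial [13, Prop. 2.6.2], so a suitable $\rho$ exists. ∎

**Example 1.** Consider the known system $\dot x_1=-x_1$, $\dot x_2=u$, with $x_1=(z_1,z_2)$, scalar $x_2$, $F(x)=x$ and $H=I$. Let $L=[\,0\ \ 0\ \ {-1}\,]$ and

$$
P_a=\operatorname{diag}(1,1+z_1^2,1),\qquad P_b=\operatorname{diag}(1+z_2^2,1,1).
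$$

Both matrices give $M=2I$ and a radially unbounded $V$. Their average gives $V(t,t,0)=2t^2/(1+t^2/2)<4$. Thus the feasible pairs with radially unbounded $V$ form a nonconvex set, and their unactuated blocks need not be constant.

## III. Data-driven rigidity

We now show that both features of Example 1 disappear when the model is replaced by noisy data.

### A. Problem formulation

As in [7], we are given samples $x(t_i)$, $u(t_i)$ and $\dot x(t_i)$. They satisfy the equations (1) of an unknown true system up to errors $w(t_i)$ with

$$
\textstyle\sum_i\|w(t_i)\|^2\le\Phi, \tag{6}
$$

where $\Phi$ is known. Let $\Sigma$ be the set of systems whose residuals satisfy (6).

**Assumption 1.** The matrix with columns $\big(F(x(t_i)),\,G(x(t_i))u(t_i)\big)$ has full row rank.

Stack the entries of $(A_1,A_2,B_2)$ in a vector $\theta$. Under Assumption 1,

$$
\Sigma=\{\theta\mid(\theta-\hat\theta)^\top\Gamma(\theta-\hat\theta)\le\nu^2\}. \tag{7}
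$$

Here $\hat\theta$ is the least-squares estimate, $0\le\nu\le\Phi^{1/2}$, and the Gram matrix $\Gamma>0$ depends only on the state and input samples.

**Assumption 2.** The set $\Sigma$ has nonempty interior.

This holds whenever the actual noise satisfies (6) strictly, however small $\Phi$ is. Our problem is to determine which feasible pairs for $\Sigma$ have a radially unbounded $V$.

### B. A rigidity theorem

Near an interior point of $\Sigma$, we may replace $A_1$ by $EA_1$ for every $E$ close to the identity. This is the only uncertainty that we use. The following lemma contains no reference to $F$ or $H$, and it assumes no regularity of $W$.

**Lemma 3.** *Let $Q$ be a symmetric $k\times k$ polynomial matrix in $z\in\mathbb R^k$ with $Q\ge\epsilon I$, $\epsilon>0$, and let $V_1(z)=z^\top Q^{-1}(z)z$ be radially unbounded. Let $\delta>0$. Suppose that for each $z\ne0$ there is a matrix $W=W(z)$ such that, with $v=WQ^{-1}(z)z$,*

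$$
M_E:=\partial_{Ev}Q(z)-\operatorname{He}(EW)>0\quad\text{whenever }\|E-I\|\le\delta. \tag{8}
$$

*Then $Q$ is constant.*

The idea is that robustness forces $W$ to be small at infinity, up to a term controlled by the change of $1/V_1$. Inequality (8) then makes the leading part of $Q$ grow in a direction in which $V_1$ decreases. This is incompatible with compact sublevel sets.

*Proof.* Suppose that $Q$ has degree $d\ge1$, and let $Q_d\ne0$ be its homogeneous part of degree $d$. Since $Q_d(z)=\lim_{t\to\infty}t^{-d}Q(tz)\ge0$, the degree is even and $d\ge2$. For $z\neq0$, write

$$
r=\|z\|,\qquad h=Q^{-1}z,\qquad e=h/\|h\|,\qquad U=1/V_1.
$$

By hypothesis, $U\to0$ as $r\to\infty$.

*Step 1: Pointwise estimates.* For constant vectors $y,y'\in\mathbb R^k$, define

$$
T(y,y')=\nabla(y^\top Qy')\,v^\top-y(Wy')^\top-y'(Wy)^\top,\qquad \mu(y)=\operatorname{tr}T(y,y).
$$

The matrix $M_E$ is linear in $E$, and $y^\top M_Ey'=\operatorname{tr}(E^\top T(y,y'))$. In particular, $\mu(y)=y^\top M_Iy$.

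For $\|\Delta\|\le\delta$, (8) gives $-M_I<M_\Delta<M_I$, and hence $|y^\top M_\Delta y'|^2\le\mu(y)\mu(y')$. Maximizing over matrices $\Delta$ of rank one yields

$$
\delta^2\|T(y,y')\|^2\le\mu(y)\mu(y'). \tag{9}
$$

Next, $\partial_vV_1=2h^\top v-h^\top(\partial_vQ)h=-\mu(h)<0$. Thus $v\ne0$ and $\partial_vU>0$. Multiplying each $W(z)$ by a positive number, we may assume that $\|v\|=1$. Since $V_1=z^\top h\le r\|h\|$, we obtain

$$
\|Qe\|\le r^2U,\qquad \|We\|\le rU,\qquad \mu(e)\le r^2\partial_vU. \tag{10}
$$

*Step 2: For every unit vector $\bar z$, there is $y\in\ker Q_d(\bar z)$ with $\bar z^\top y\ne0$.*

Otherwise, by symmetry of $Q_d(\bar z)$, we have $\bar z=Q_d(\bar z)w$ for some $w$. For $z=t\bar z$ and $t\ge1$, this gives

$$
z=t^{1-d}Q_d(z)w=t^{1-d}Q(z)w+O(1).
$$

Multiplying by $h^\top$, we find $V_1(z)=t^{2-d}\bar z^\top w+O(\|h\|)$. But $d\ge2$ and $\epsilon\|h\|^2\le h^\top Qh=V_1$. Hence $V_1$ is bounded on this ray, a contradiction.

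*Step 3: For every $\eta>0$, there is $C\ge1$ such that*

$$
\|W\|\le\eta r^{d-1}+C\mu(e)\quad\text{whenever }r\ge C. \tag{11}
$$

If not, there are points $z_j$ with $r_j\ge j$ and $\|W_j\|>\eta r_j^{d-1}+j\mu_j(e_j)$. After passing to a subsequence,

$$
\frac{z_j}{r_j}\to\bar z,\quad e_j\to\bar e,\quad v_j\to\bar v,\quad \frac{W_j}{\|W_j\|}\to\bar W,\quad \frac{r_j^{d-1}}{\|W_j\|}\to\lambda\in[0,1/\eta].
$$

The bilinear maps $T_j/\|W_j\|$ converge to

$$
\bar T(y,y')=\lambda\nabla(y^\top Q_dy')(\bar z)\,\bar v^\top-y(\bar Wy')^\top-y'(\bar Wy)^\top,
$$

and (9) holds for $\bar T$ and $\bar\mu(y)=\operatorname{tr}\bar T(y,y)$. The choice of $z_j$ gives $\bar\mu(\bar e)=0$. Since $r^{2-d}U\to0$, the first two bounds in (10) give $Q_d(\bar z)\bar e=0$ and $\bar W\bar e=0$.

For $y\in\ker Q_d(\bar z)$, the nonnegative polynomial $y^\top Q_d(\cdot)y$ vanishes at $\bar z$, and so does its gradient. By polarization,

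$$
\nabla(y^\top Q_dy')(\bar z)=0\quad\text{for all }y,y'\in\ker Q_d(\bar z).
$$

Now take $y$ from Step 2. As $\bar\mu(\bar e)=0$, inequality (9) gives

$$
0=\bar T(y,\bar e)=-\bar e(\bar Wy)^\top.
$$

Thus $\bar Wy=0$, and consequently $\bar\mu(y)=0$. A second application of (9) gives $\bar T(y,y')=0$ for every $y'\in\mathbb R^k$. By Euler's identity, $\bar z^\top\nabla(y^\top Q_dy')(\bar z)=d\,y^\top Q_d(\bar z)y'=0$. Therefore,

$$
0=\bar z^\top\bar T(y,y')=-(\bar z^\top y)(\bar Wy')^\top\quad\text{for all }y'.
$$

This forces $\bar W=0$, whereas $\|\bar W\|=1$. Hence (11) holds.

*Step 4: Growth of the leading part.* Let $\tau=\operatorname{tr}Q_d$, which is a nonzero, nonnegative form of degree $d$. At a given point, choose a unit vector $b$ with $b^\top\nabla\tau=\|\nabla\tau\|$. Put $E=I-\delta bv^\top$, so that $Ev=v-\delta b$. Taking the trace in (8) gives, uniformly for $r\ge1$,

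$$
\partial_v\tau-\delta\|\nabla\tau\|\ge-2k(1+\delta)\|W\|-O(r^{d-2}).
$$

Combine this with (11) and $\mu(e)\le r^d\partial_vU$. It follows that for every $\eta>0$ there is $C\ge1$ such that

$$
\partial_v\tau+Cr^d\partial_vU\ge\delta\|\nabla\tau\|-\eta r^{d-1}\quad\text{whenever }r\ge C. \tag{12}
$$

*Step 5: A maximum principle.* Since $\tau$ is analytic and $\tau(0)=0$, the Łojasiewicz gradient inequality [14] provides $c>0$ and $\sigma\in(0,1)$ with $\|\nabla\tau\|\ge c\tau^\sigma$ near the origin. By homogeneity, this also holds on the unit sphere after changing $c$. Choose $a>0$ so small that

$$
2a<\max_{\|z\|=1}\tau(z),\qquad \delta ca^\sigma>3da.
$$

Take $C$ from (12) with $\eta=da$, and choose $r_0\ge C$ such that $CU\le a$ for $r\ge r_0$. Define

$$
\Psi=\tau-(2a-CU)r^d.
$$

If $r\ge r_0$ and $\Psi(z)\ge0$, then $\tau(z/r)\ge a$, and so $\delta\|\nabla\tau(z)\|>3da\,r^{d-1}$. At such points, (12) and $|\partial_v r^d|\le d\,r^{d-1}$ give

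$$
\partial_v\Psi=\partial_v\tau+Cr^d\partial_vU-(2a-CU)\,\partial_vr^d>0. \tag{13}
$$

Since $\Psi\ge\tau-2ar^d$, the function $\Psi$ tends to infinity along some ray. Choose $z_0$ with $\|z_0\|>r_0$ such that $\Psi(z_0)$ is positive and exceeds all values of $\Psi$ on the sphere $r=r_0$. Let $z_*$ maximize $\Psi$ over the compact set

$$
\{z\mid\|z\|\ge r_0,\ V_1(z)\le V_1(z_0)\}.
$$

Then $\|z_*\|>r_0$ and $\Psi(z_*)>0$. A small step from $z_*$ in the direction $v(z_*)$ decreases $V_1$, and therefore remains in this set. By (13), it increases $\Psi$. This contradiction completes the proof. ∎

We can now answer the question from the introduction.

**Theorem 1.** *Let $Z(x)=x$, and let $(P,L)$ be feasible for any set $\Sigma$ of systems with nonempty interior. Then $V$ is radially unbounded if and only if the unactuated block $Q$ is constant. In that case, $V_1$ is a common quadratic Lyapunov function for the systems*

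$$
\dot z=A_1F(z,\kappa(z)),\qquad (A_1,A_2,B_2)\in\Sigma. \tag{14}
$$

*Proof.* If $Q$ is constant, then $V$ is radially unbounded by (4).

Conversely, let $V$, and hence $V_1$, be radially unbounded. Fix an interior point $(A_1,A_2,B_2)$ of $\Sigma$. There is $\delta>0$ such that $(EA_1,A_2,B_2)\in\Sigma$ whenever $\|E-I\|\le\delta$. For $z\ne0$, set

$$
x=\begin{bmatrix}z\\\kappa(z)\end{bmatrix}=\begin{bmatrix}Q\\Y\end{bmatrix}Q^{-1}z,\qquad W=A_1H(x)\begin{bmatrix}Q\\Y\end{bmatrix}.
$$

Then $WQ^{-1}z=A_1F(x)$. By (5), the matrix $M_E$ in (8) is the block $M_{11}(x)$ of the system $(EA_1,A_2,B_2)$, which is positive definite. Lemma 3 shows that $Q$ is constant.

Finally, along (14) we have $\dot V_1=-z^\top Q^{-1}M_{11}(x)Q^{-1}z<0$ for $z\ne0$. ∎

**Corollary 1.** *Let $Z(x)=x$, and let Assumptions 1 and 2 hold. Add to the SOS program of [7, Thm. 2] the linear constraint that all nonconstant coefficients of $Q$ vanish. This removes exactly the solutions whose $V$ is not radially unbounded. Every remaining solution globally asymptotically stabilizes all systems in $\Sigma$.*

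*Proof.* Every solution of the program is feasible. Apply Theorem 1 and [1, Thm. 4.2]. ∎

By (4), the same constraint also makes [7, Thm. 1] valid for $Z(x)=x$. Without noise, however, it is only sufficient for radial unboundedness.

**Remark 1.** One special case is elementary. If $F$ depends on $x_2$ but $H$ does not, then (5) is affine in $x_2$. Positivity forces its slope to vanish for an open set of matrices $A_1$, so $Q$ is constant for *every* feasible pair. This covers [7, Exs. 2 and 3]. The argument is unavailable when $x_2$ enters nonlinearly or $H$ is chosen freely.

**Remark 2.** Example 1 shows that the uncertainty in Lemma 3 is essential. So are radial unboundedness and polynomiality. To see this, take $W=-Q$ and $\delta<1$. The matrix $Q=I+zz^\top$ gives $M_E=\operatorname{He}(E)>0$, and its $V_1$ is bounded. The rational matrix $Q=(1+(1+\|z\|^2)^{-1})I$ also satisfies (8), and its $V_1$ is radially unbounded.

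### C. The systems to which the design applies

Theorem 1 determines what is gained by letting $P$ depend on the state. For fully actuated $x_2$, the gain is one backstepping step.

**Theorem 2.** *Let $Z(x)=x$ and $G=I$, and let Assumptions 1 and 2 hold. Suppose that some matrix $D$ satisfies $\operatorname{He}(B_2D)>0$ on $\Sigma$. The following are equivalent.*

*(a) For some polynomial $H$ with $F(x)=H(x)x$, there is a strictly feasible pair with radially unbounded $V$.*

*(b) There are a constant matrix $Q>0$, a polynomial map $\kappa$ with $\kappa(0)=0$, and a polynomial matrix $\bar H$ with $F(z,\kappa(z))=\bar H(z)z$, such that*

$$
\operatorname{He}(A_1\bar H(z)Q)<0\quad\text{for all }z\text{ and all systems in }\Sigma.
$$

*Proof.* Assume (a). By Theorem 1, $Q$ is constant. Hence

$$
\kappa(z)=YQ^{-1}z,\qquad \bar H(z)=H(z,\kappa(z))\begin{bmatrix}I\\YQ^{-1}\end{bmatrix}
$$

are polynomial, and $\bar H(z)z=F(z,\kappa(z))$. By (5), $-\operatorname{He}(A_1\bar HQ)=M_{11}(z,\kappa(z))>0$.

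Now assume (b). Choose polynomial matrices $Y$ and $J$ such that $\kappa(z)=Y(z)Q^{-1}z$ and

$$
F(x)=F(x_1,\kappa(x_1))+J(x)(x_2-\kappa(x_1)).
$$

The matrix $H=[\,\bar H-JYQ^{-1}\ \ \ J\,]$ satisfies $Hx=F$, and (5) becomes $M_{11}=-\operatorname{He}(A_1\bar HQ)>0$. Lemma 2 yields a strictly feasible pair, and its $V$ is radially unbounded by (4). ∎

## IV. Illustrative examples

The first example shows that (3) cannot replace radial unboundedness, even with noisy data. The second shows what rigidity costs. Both are verified analytically.

**Example 2.** Let $n_1=n_2=1$, $s=1+x_1^2$, $F=s(x_2-x_1)$ and $G=1$. The true parameter vector is $\theta_s=(1,0,1)$, so that

$$
\dot x_1=(1+x_1^2)(x_2-x_1),\qquad \dot x_2=u.
$$

With $\gamma=(1+\|x\|^2)/10$, choose

$$
H=[\,x_1x_2-s\ \ \ 1\,],\qquad P=\operatorname{diag}(s,s^2),\qquad L=s^2[\,-1\ \ \ 2x_1(x_2-x_1)-\gamma\,].
$$

Take $\epsilon_1=1$, $\epsilon_2=1/20$ and $\epsilon_3=s$. Then $P-I$ is SOS, and (3) holds for $\|x\|\ge1$ with $c=1/40$. This verifies conditions (a)–(c) of [7, Thm. 1].

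For $y\in\mathbb R^2$, put $\bar y=sy_2$. Expanding (2) gives $y^\top My=R^\top\theta$, where

$$
\begin{aligned}
R_1&=2sy_1^2-2sy_1\bar y+4x_1(x_2-x_1)\bar y^2,\\
R_2&=2(s-x_1x_2)y_1\bar y-2\bar y^2,\\
R_3&=2sy_1\bar y-4x_1(x_2-x_1)\bar y^2+2\gamma\bar y^2.
\end{aligned}
$$

Each $R_i$ is a quadratic form with constant coefficients in $\omega=(y_1,x_1y_1,\bar y,x_1\bar y,x_2\bar y)$. Moreover,

$$
R^\top\theta_s=2(\omega_1^2+\omega_2^2)+\tfrac15(\omega_3^2+\omega_4^2+\omega_5^2).
$$

In the notation of (7), the remaining condition of [7, Thm. 2] is that

$$
\begin{bmatrix}R^\top\hat\theta&\nu R^\top&\epsilon_2y^\top P\\ \nu R&(R^\top\hat\theta)\Gamma&0\\ \epsilon_2Py&0&\frac12\epsilon_2\epsilon_3I\end{bmatrix} \tag{15}
$$

is SOS in $(x,y)$. Its quadratic form at $(\alpha,\beta,w)\in\mathbb R\times\mathbb R^3\times\mathbb R^2$ is the sum of $\frac{s}{40}\|w+2\alpha(y_1,\bar y)\|^2$ and

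$$
(R^\top\hat\theta)(\alpha^2+\beta^\top\Gamma\beta)+2\nu\alpha R^\top\beta-\tfrac1{10}\alpha^2(\omega_1^2+\omega_2^2+\omega_3^2+\omega_4^2). \tag{16}
$$

For $\hat\theta=\theta_s$ and $\nu=0$, expression (16) is a positive definite quadratic form in $(\alpha,\beta)\otimes\omega$.

Fix any state and input samples satisfying Assumption 1. As $\Phi\to0$, (7) gives $\nu\to0$ and $\hat\theta\to\theta_s$, uniformly over the admissible noise. The Gram matrix of (16) therefore remains positive definite, and (15) is SOS, for all sufficiently small $\Phi\ge0$. Setting $\alpha=1$, $\beta=0$ and $\hat\theta=\theta_s$, and adding $\frac s{40}\|w\|^2$, shows that

$$
y^\top My+2\epsilon_2y^\top Pw+\epsilon_2\epsilon_3\|w\|^2
$$

is SOS for the true system. This is the remaining condition (d) of [7, Thm. 1].

Thus all hypotheses of both theorems hold. The controller is

$$
K(x)=-sx_1+(2x_1(x_2-x_1)-\gamma)x_2.
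$$

On the half-line $x_2=3x_1$, $x_1\ge2$, the true closed loop satisfies

$$
\dot x_2-3\dot x_1=2x_1^3-7.3x_1\ge0.175x_1^3.
$$

Since $|F|,|K|\le8x_1^3$ on this half-line, the derivative remains positive for all $\theta$ near $\theta_s$. Furthermore, $\dot x_1\ge2A_1x_1^3$ in the region $\{x_1\ge2,\ x_2\ge3x_1\}$. The region is therefore forward invariant, and every solution starting in it escapes in finite time. For small $\Phi$, this happens for *every* system in $\Sigma$.

**Example 3.** Consider

$$
\dot\zeta_1=\zeta_1-2\zeta_1^3+(1-\zeta_1^4)\zeta_2,\qquad\dot\zeta_2=\zeta_3,\qquad\dot\zeta_3=u, \tag{17}
$$

with $x_1=(\zeta_1,\zeta_2)$, $x_2=\zeta_3$, $F=(\zeta_1,\zeta_2,\zeta_3,\zeta_1^3,\zeta_1^4\zeta_2)$ and $G=1$.

*With known zero coefficients, the design succeeds.* Factor the nonlinear terms as $\zeta_1^2\cdot\zeta_1$ and $\zeta_1^4\cdot\zeta_2$. First regard $\zeta_3$ as the input of the $(\zeta_1,\zeta_2)$-subsystem. The choice $Q=1$, $Y=2(\zeta_1^2-1)$ gives

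$$
\tfrac12M_{11}=2\zeta_1^2-1+2(1-\zeta_1^2)^2(1+\zeta_1^2)\ge1-2\zeta_1^2+2\zeta_1^4>0.
$$

This polynomial has degree six and a positive leading coefficient. It therefore stays positive when the nonzero coefficients of (17) vary in a small closed box.

Lemma 2 gives a strictly feasible pair $P'(\zeta_1)$, $L'(\zeta_1,\zeta_2)$ for the subsystem. For the full system, take $Q=P'$ and $Y=L'$. Then (5) is the matrix $M$ of the subsystem, so Lemma 2 applies again. The resulting pair is strictly feasible for the whole box, and two applications of (4) show that $V$ is radially unbounded.

*Under Assumption 2, no feasible pair has a radially unbounded $V$.* This holds for every monomial $Z$, every $H$ and all degrees. Otherwise, by Lemma 1 and Theorem 1, the true system would have a quadratic Lyapunov function $z^\top Q^{-1}z$ for (14). On the line $z=(t,\lambda t)$ spanned by the first column of $Q$, we have $Q^{-1}z=(t/Q_{11},0)$. Hence

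$$
1+\lambda-2t^2-\lambda t^4<0\quad\text{for all }t\ne0.
$$

Letting $t\to0$ gives $\lambda\le-1$, and then the inequality fails for large $t$.

*Nevertheless, accurate data are informative.* Define

$$
t=\zeta_1,\qquad\phi(t)=\frac{2t(t^2-1)}{t^2+1},\qquad \xi=\zeta_2-\phi(t),\qquad V_0=t^2+\xi^2.
$$

Below, the $c_i$ are positive constants. Since $\phi'$ is bounded, $V_0$ lies between two positive multiples of $\|x_1\|^2$, and $\|\nabla V_0\|\le c_1\|x_1\|$. The first equation of (17) reads

$$
\dot\zeta_1=-t(1-2t^2+2t^4)+(1-t^4)\xi,
$$

where $1-2t^2+2t^4\ge(1+t^4)/3$. With the virtual control $\zeta_3=\kappa_0:=-\rho(1+t^4+\xi^4)\xi$, we obtain

$$
\tfrac12\dot V_0\le(1+t^4)\big(-\tfrac13t^2+c_2|t\xi|+c_2\xi^2\big)-\rho(1+t^4+\xi^4)\xi^2.
$$

For a large constant $\rho$, this gives $\dot V_0\le-2c_3(\|x_1\|^2+\|x_1\|^6)$. Because $\|F(x_1,\kappa_0)\|\le c_4(\|x_1\|+\|x_1\|^5)$, the same bound with $c_3$ in place of $2c_3$ holds on a compact neighborhood of the true parameters. Shrink this neighborhood so that $B_2\ge1/2$ on it.

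Let $\chi=\zeta_3-\kappa_0$. There is a polynomial $\pi\ge0$ such that, throughout the neighborhood,

$$
\dot V_0+2\chi\dot\chi\le-c_3\|x_1\|^2+\pi(x)|\chi|(\|x_1\|+|\chi|)+2B_2\chi u.
$$

For $u=-(1+\pi+\pi^2/(2c_3))\chi$, the right-hand side is at most $-\frac12c_3\|x_1\|^2-\chi^2$. Thus $V_0+\chi^2$ is a rational, radially unbounded common Lyapunov function. For fixed state and input samples satisfying Assumption 1, the set $\Sigma$ lies in this neighborhood whenever $\Phi$ is small enough.

## V. Conclusion

We have determined the radially unbounded solutions of the state-dependent matrix inequality of [2], [7] for $Z(x)=x$ and any set of systems with nonempty interior. They are exactly the solutions whose unactuated block is constant. This yields a linear repair of the data-driven program that loses no radially unbounded solution. It also shows that exact prior knowledge can be necessary for such a solution to exist, however accurate the data are.

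Our results do not cover nonmonomial $Z$, and they do not classify the solutions whose $V$ is not radially unbounded. Some of these solutions are stabilizing, while others lead to finite escape. Remark 2 suggests a precise open question: under Assumption 2, does global asymptotic stability of the systems (14) force $Q=Q_0+c\,x_1x_1^\top$ with constant $Q_0$ and $c\ge0$?
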